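\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\by}{\mathbf y}
\newcommand{\bm}{\mathbf m}
\newcommand{\bg}{\bar g}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{The effective population size of coupled Wright-Fisher diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the diffusion limit of a sexual population in which so many loci are selected that the variance of log fitness need not vanish. The population has $N$ haploid individuals, each with two parents, recombines freely and starts in linkage equilibrium. There are $O(N^2)$ loci, each with mutation probability and total selective effect $O(1/N)$, interacting through epistasis of bounded order on an arbitrary network. Over order $N$ generations, any fixed number of loci follow a coupled Wright-Fisher diffusion with the usual mutation and coupling terms, but with the noise of a population of size
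\[
N_e=N\exp\Big\{-\sum_{m\ge1}\frac{v_m}{(1-2^{-m})^2}\Big\}.
\]
Here $v_m$ is the current $m$th-order variance component of log fitness, averaged under the diffusion itself. This proves Robertson's reduction of the effective population size in an individual-based model with selection acting on every locus, and extends it to epistasis. The uncorrected diffusion is valid for $o(N^2)$ loci, and this order is sharp.
\end{abstract}
\maketitle

\section{Introduction}

Multilocus diffusion models usually give each locus its own noise, of a strength fixed by the population size. In a population, however, all loci travel through one pedigree, and selection shapes that pedigree. An individual with many favourable alleles has many children, who inherit part of its advantage, so all its genes are amplified for several generations. With a few weakly selected loci this is negligible. With a whole genome it need not be, and it is not clear which diffusion, if any, is then correct.

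The question matters for the coupled Wright-Fisher diffusion of Aurell, Ekeberg and Koski \cite{AEK}, which is meant for genome-wide studies of epistasis. Garc\'ia-Pareja, Hult and Koski \cite{GHK} showed how to simulate it exactly, and a dual process is given in \cite{FHK}. Exact simulation removes the numerical error but leaves the error of the model. The derivation in \cite{AEK} keeps the number of loci fixed and postulates that loci are resampled independently given the previous generation.

Rigorous derivations of linkage equilibrium from recombination include \cite{EN} for two loci and \cite{EL} for a fixed number of loci. Courau, Lambert and Schertzer \cite{CLS} let the number of loci grow in the haplotype diffusion and obtain a McKean-Vlasov limit under strong recombination. In these limits selection leaves the noise unchanged. The infinitesimal model, justified in \cite{BEV}, allows substantial fitness variance, but over time spans in which selection hardly moves allele frequencies. The non-rigorous theory of quasi-linkage equilibrium is reviewed in \cite{NS}.

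Geneticists have long predicted that the noise does change. Robertson \cite{Rob} observed that an additive advantage is halved in each generation. Its cumulative effect is therefore doubled, and its variance is multiplied by four. The idea was developed through long-term genetic contributions and reproductive values in \cite{WT,SC,BE}. Weissman and Barton \cite{WB}, assuming the infinitesimal model, obtained the factor $e^{-4v}$ for fixation probabilities, where $v$ is the additive variance of log fitness. We know of no earlier proof of such a formula for a finite population of explicit genomes on the time scale of genetic drift.

Our main result, Theorem \ref{th:main}, supplies one. Consider $N$ haploid individuals with free recombination, started in linkage equilibrium, with $L=O(N^2)$ loci, effects $O(1/N)$ per locus and epistasis of bounded order. Over order $N$ generations, any fixed number of loci follow the coupled Wright-Fisher diffusion with its diffusion matrix multiplied by
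\begin{equation}\label{eq:intro}
\frac{N}{N_e}=\exp\Big\{4v_1+\frac{16}{9}v_2+\frac{64}{49}v_3+\cdots\Big\}.
\end{equation}
The variance components $v_m$ evolve with the allele frequencies and are determined self-consistently. They are bounded, but no smallness is assumed. We have not found the epistatic terms of \eqref{eq:intro} in the literature. Linked loci, partly clonal reproduction and $L\gg N^2$ are not covered, and we claim no useful rate of convergence.

The difficulty is that the pedigree depends on the genes it carries, so results on neutral pedigrees \cite{Chang,DMZ} do not apply. We describe reproductive values by Gibbs measures on binary trees of ancestors. Tree expansions were used for the deterministic infinitesimal model in \cite{CLP}, and our measures resemble Dyson's hierarchical model \cite{Dyson}. We show that one generation of the finite population acts on them, to high accuracy, as one renormalization step, and that the coupling becomes weak after enough steps. We also use that a stretch of pedigree contains far less information than $N^2$ loci, which permits a union bound over all pedigrees.

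Section \ref{sec:back} defines the models. Section \ref{sec:rv} constructs the reproductive values, and Section \ref{sec:main} states the diffusion limit. Examples are given in Section \ref{sec:ex}, and all proofs are collected in Section \ref{sec:proofs}.

\section{Background}\label{sec:back}

\subsection{Coupled Wright-Fisher diffusions}
Locus $i\in\{1,\dots,L\}$ has $d_i$ alleles. A point $x=(x^i)$ of the state space $\mathcal X$ consists of one probability vector per locus. A genotype $g$ is a vertex of $\mathcal X$, and $\Pi_x$ is the product law on genotypes with mean $x$. The fitness potential is $W=\sum_AW_A$, where $A$ ranges over nonempty sets of at most $p$ loci and $W_A$ depends on the alleles in $A$. It is extended multilinearly, so that $W(x)=\Pi_x(W)$. With mutation rates $\theta^i_{cc'}\ge0$, put
\begin{gather*}
\alpha^{ic}(x)=\frac12\sum_{c'}(\theta^i_{c'c}x^{ic'}-\theta^i_{cc'}x^{ic}),\qquad
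D^i(x)=\operatorname{diag}(x^i)-x^i(x^i)^T,\\
G^i(x)=D^i(x)\nabla_iW(x)=\Cov_{\Pi_x}(g^i,W(g)).
\end{gather*}
With $D=\operatorname{diag}(D^i)$, the coupled Wright-Fisher diffusion solves
\begin{equation}\label{eq:cwf}
dX_\tau=[\alpha(X_\tau)+G(X_\tau)]\,d\tau+D^{1/2}(X_\tau)\,dB_\tau,\qquad X_0=x_0 .
\end{equation}
The pairwise model of \cite{AEK,GHK} is the case $p=2$.

\subsection{The individual-based model}
Generation $t$ consists of genotypes $g_{t,1},\dots,g_{t,N}$, and its vector of allele frequencies is $\bg_t=N^{-1}\sum_jg_{t,j}$. Generation $0$ is an independent sample from $\Pi_{x_0}$. The log fitness is $w=W/N$. Each child independently chooses two parents, with replacement and with probabilities proportional to $e^{w}$. At each locus it copies one of them, chosen by a fair coin, and allele $c$ then mutates to $c'\ne c$ with probability $\theta^i_{cc'}/(2N)$. Thus a child of $g$ and $g'$ has law $\Pi_{M(g+g')/2}$, where $Mx=x+\alpha(x)/N$ is linear.

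We fix $p$, $K$ and a time horizon $T$, and assume throughout that, for all $i,c,c'$,
\begin{equation}\label{eq:A}
L\le KN^2,\qquad d_i\le K,\qquad \theta^i_{cc'}\le K,\qquad \sum_{A\ni i}\|W_A\|_\infty\le K .
\end{equation}
Everything else, including $x_0$, may depend on $N$.

Expand $w(x+y)=\sum_Aw^x_A(y)$, with $w_A^x$ multilinear in $(y^i)_{i\in A}$. The variables $w^x_A(g-x)$ are orthogonal under $\Pi_x$. The \emph{variance components} of log fitness, and the combination of them that we need, are
\begin{equation}\label{eq:Lambda}
v_m(x)=\sum_{|A|=m}\Var_{\Pi_x}w^x_A(g-x),\qquad \Lambda(x)=\sum_{m=1}^p\frac{v_m(x)}{(1-2^{-m})^2}.
\end{equation}
So $v_1$ is the additive variance and $\sum_mv_m=\Var_{\Pi_x}w$. By inclusion-exclusion, $v_m$ is a sum, over pairs with $A\cap A'\ne\emptyset$, of boundedly many terms $\pm N^{-2}\E[W_A(g)W_{A'}(g')]$, where $g,g'\sim\Pi_x$ agree at some loci and are independent at the others. Hence $v_m=O(1)$, and its Lipschitz constant in each $x^i$ is $O(N^{-2})$.

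All estimates are for large $N$ and are uniform over models satisfying \eqref{eq:A}, over loci and over $t\le NT$. Constants may depend on $p,K,T$ and on the order of a moment. A statement holds \emph{with overwhelming probability} (w.o.p.) on an event $\cE$ if the probability that $\cE$ occurs and the statement fails is $O(N^{-c})$ for every $c$. For the standard concentration inequalities used below, see \cite{BLM}.

\section{Reproductive values}\label{sec:rv}

Let $\cF_t$ be the history up to generation $t$, including the pedigree. Let $Q_t$ be the conditional law of one child of generation $t$, recorded together with the labels of its parents. We regard generation $0$ as the offspring of a generation $-1$ made of $N$ copies of $x_0$, with $M$ equal to the identity in that step. The scales used are
\begin{gather*}
b=(\log N)^{0.6},\qquad \Gamma=e^b,\qquad \delta=\exp\{-(\log N)^{0.7}\},\\
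k_0=\lceil10\log_2\log N\rceil,\qquad k=\lceil(\log N)^{0.8}\rceil,\qquad h=\lceil(\log N)^2\rceil .
\end{gather*}
Note that $\delta\Gamma^C\to0$ for every $C$, and that $\Gamma$ and $2^k$ are $N^{o(1)}$.

\subsection{Weighted trees of ancestors}
Let $\tilde w(x_1,\dots,x_p)$ be obtained from $w$ by averaging each $W_A((x^i_{\pi(i)})_{i\in A})$ over the injections $\pi:A\to\{1,\dots,p\}$. It is symmetric, affine in each argument, and equal to $w$ on the diagonal. Define
\[
\|x-y\|_t=p\max_{j_2,\dots,j_p}\big|\tilde w(x,g_{t,j_2},\dots,g_{t,j_p})-\tilde w(y,g_{t,j_2},\dots,g_{t,j_p})\big| .
\]
This seminorm is the largest absolute value of $N^{p-1}$ linear forms with coefficients $O(1/N)$. On the convex hull of generation $t$, telescoping gives $|w(x)-w(y)|\le\|x-y\|_t$. Let $\Delta_t$ be the diameter of that hull.

For $\by=(y_1,\dots,y_{2^\ell})$, set
\[
\cH_\ell(\by)=\sum_{m=0}^{\ell-1}\ \sum_{\text{dyadic blocks }I,\ |I|=2^m}w\Big(2^{-m}\sum_{a\in I}y_a\Big),\qquad \cH_0=0.
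\]
We call the indices $a$ \emph{slots}. For arguments in the hull of generation $t$,
\begin{equation}\label{eq:lip}
|\cH_\ell(\by)-\cH_\ell(\by')|\le2\sum_a\|y_a-y_a'\|_t .
\end{equation}
A \emph{tree energy} is one of the following, with $\ell\le2k$ and $m\le k$:
\begin{itemize}
\item $\cH_\ell$;
\item $\cH_\ell\oplus\cH_\ell$, the sum of two copies on disjoint slots;
\item $F_m$, the sum of two copies of $\cH_{m+k}$ that share their first $2^m$ slots, minus $\cH_m$ of the shared slots.
\end{itemize}
For $F$ with $q$ slots, let $Z_t(F)$ be the average of $e^{F(g_{t,j_1},\dots,g_{t,j_q})}$ over $\{1,\dots,N\}^q$, and let $\mu_t^F$ be the corresponding Gibbs measure on tuples. Write $\mu_{\ell,t}$ when $F=\cH_\ell$. The \emph{reproductive value} of individual $j$ is the marginal
\[
\omega_t(j)=\mu_{k,t}(j_1=j).
\]

Let $\by$ list the $2q$ parents of $q$ children, and let $\bm$ list their $q$ midpoints. A subscript $\by$ refers to the law of the children given these parents. Put
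\[
F^+(\by)=\sum_{a=1}^{2q}w(y_a)+F(\bm),\qquad \kappa_F(\by)=F(M\bm)-F(\bm)+\tfrac12\Var_\by F .
\]
Then $\cH_\ell^+=\cH_{\ell+1}$ and $F_m^+=F_{m+1}$. For $F=\cH_\ell\oplus\cH_\ell$, let $Y$ be the difference between the barycentres of the two halves, let $Y^+=Y(\bm)$, and put
\[
\Xi=(M-I)Y^++\Cov_\by(Y,F),\qquad \Theta_\ell(\by)=|\Xi|_2^2+N^{-2}|Y^+|_2^2 .
\]

Call $F$ \emph{admissible} if $F=\sum_SF_S$, where each $S$ is a set of at most $p$ pairs (slot, locus) with distinct loci, $F_S$ is multilinear in these coordinates, and $\sum_{S\ni(a,i)}\|F_S\|_\infty=O(1/N)$ for every $(a,i)$. Tree energies are admissible, since level $m$ of $\cH_\ell$ contributes at most $2^{-m}K/N$ to this sum.

\begin{lem}\label{lem:laplace}
Let $F$ be admissible with $q$ slots.
\begin{enumerate}
\item[i)] $\log\E_\by e^F=F(\bm)+\kappa_F(\by)+O(q/N)$.
\item[ii)] The function $\kappa_F$ changes by $O(q/N^2)$ if one locus is altered in all parents. It changes by $O(1)$ if one parent is altered, or if the terms $F_S$ involving one slot are replaced by other admissible terms.
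\item[iii)] The function $\Theta_\ell$ changes by $O(N^{-2})$ if one locus is altered in all parents, and $\Theta_\ell^{1/2}$ changes by $O(2^{-\ell})$ if one parent is altered. For i.i.d.\ parents, $\E\Theta_\ell=O(2^{-\ell})$.
\end{enumerate}
\end{lem}

\subsection{Regular generations}
Let $P_t(j,l)$ be half the number of times that individual $j$ of generation $t$ chose parent $l$. Put $P_{t,s}=P_t\cdots P_{s+1}$, with $P_{t,t}=I$, and $s_t=\max(t-h,-1)$. The recent kinship of $j$ and $j'$ is
\[
\varphi_t(j,j')=\sum_{s=s_t}^t\sum_lP_{t,s}(j,l)P_{t,s}(j',l).
\]
A tuple is \emph{unrelated} if any two of its entries have kinship at most $N^{-1/2}$. Its entries are then distinct. A generation $t\ge0$ is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $\Delta_t\le b$.
\item[(R2)] $\mu_{k_0,t}^{\otimes2}(\|Y\|_t>1/\log N)\le N^{-1/6}$.
\item[(R3)] The column sums of $P_{t,s}$ are at most $\Gamma^5$ for $s_t\le s\le t$. If $t\ge h$, any two rows of $P_{t,t-h}$ are within $N^{-10}$ in $\ell^1$.
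\item[(R4)] Let $\Theta$ be $\kappa_F$ for a tree energy $F$, or $\Theta_\ell$ with $\ell\le k$. On every unrelated tuple, $\Theta$ is within $N^{-1/4}$ of its mean $\E_{\bg_t}\Theta$ for i.i.d.\ arguments with law $\Pi_{\bg_t}$.
\end{enumerate}
Generation $-1$ is declared regular. Its members are identical, so $\kappa_F$ is constant and $\Theta_\ell=0$ there, and these facts replace (R4). Let $\cE_t$ be the event that all generations up to $t$ are regular. By (R1) and \eqref{eq:lip}, $\Gamma^{-2}\le N\omega_t(j)\le\Gamma^2$. By (R3),
\begin{equation}\label{eq:kin}
\sum_{j'}\varphi_t(j,j')\le(h+1)\Gamma^5\quad\text{for every }j.
\end{equation}

The first of the next three lemmas says that deep trees are weakly coupled. The second identifies one generation with one level of the tree, and the third says that the pedigree mixes.

\begin{lem}\label{lem:contract}
Let generation $t$ be regular. Let $\varrho_\ell$ be the infimum of the $\varrho>0$ for which $\mu_{\ell,t}^{\otimes2}(e^{\|Y\|_t/\varrho})\le2$.
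\begin{enumerate}
\item[i)] $\varrho_\ell\le2^{-\ell/k_0}$ for $\ell\ge2k_0$. In particular $\varrho_k\le\delta^2$.
\item[ii)] For $f\in[0,1]^N$ there is a number $c$ such that, under $\mu_{2k_0,t}$, the average of $f$ over the tuple is within $1/8$ of $c$ with probability at least $1-1/N$.
\item[iii)] $\mu_{k+1,t}(j_1=j)=(1+O(\delta))\,\omega_t(j)$ for all $j$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:transfer}
Let generation $t$ be regular and let $F$ be a tree energy with $q$ slots. Put $\hat Z=Q_t^{\otimes q}(e^F)$ and $\hat\mu=e^FQ_t^{\otimes q}/\hat Z$. Let $r^F(g)$ be the density of the first marginal of $\hat\mu$ with respect to $Q_t$.
\begin{enumerate}
\item[i)] The law of the parents under $\hat\mu$ is within $O(N^{-1/5})$ of $\mu_t^{F^+}$ in total variation, and their one-dimensional marginals agree up to factors $1+O(N^{-1/5})$. Under both laws the parents are unrelated with probability $1-O(N^{-1/5})$. If $t\ge0$,
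\[
\log\hat Z=\log Z_t(F^+)-2q\log Z_t(w)+\E_{\bg_t}\kappa_F+O(N^{-1/5}).
\]
\item[ii)] Let $\psi$ be an $\cF_t$-measurable function of $q$ children with values in $[0,1]$. Conditionally on $\cF_t$, w.o.p.\ on $\{\Delta_{t+1}\le b\}$, each of
\[
Z_{t+1}(F)/\hat Z-1,\qquad \mu^F_{t+1}(\psi)-\hat\mu(\psi),\qquad \max_j|N\mu_{t+1}^F(j_1=j)-r^F(g_{t+1,j})|
\]
is $O(N^{-1/3})$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:mix}
Let $f\in\mathbf R^N$ be $\cF_s$-measurable and let $(\log N)^{0.01}\le m\le h$. There is a constant $c>0$ such that, w.o.p.\ on $\cE_{s+m}$,
\[
\osc(P_{s+m,s}f)\le e^{-cm/k_0}\osc f,\qquad\text{where }\osc f=\max f-\min f .
\]
\end{lem}

Define the $\cF_t$-measurable function $r_t=\min(r^{\cH_k},2\Gamma^2)$.

\begin{prop}\label{prop:regular}
W.o.p., all generations $t\le NT$ are regular and, for all $j$ and $l$,
\begin{equation}\label{eq:weights}
N\omega_{t+1}(j)=(1+O(\delta))\,r_t(g_{t+1,j}),\qquad
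Q_t(r_t;\ \text{first parent}=l)=(1+O(\delta))\,\omega_t(l).
\end{equation}
\end{prop}

Thus each individual passes on its reproductive value to its children, on average. The next lemma shows that this value is asymptotically independent of the alleles at any few loci. For a set $J$ of loci, let $\mathcal B_J$ be generated by the whole pedigree and by all alleles outside $J$.

\begin{lem}\label{lem:marker}
\begin{enumerate}
\item[i)] W.o.p., both $\bg^i_{t+1}-\bg^i_t$ and $\sum_j\omega_t(j)g^i_{t,j}-\bg_t^i$ are $O(N^{-1/3})$.
\item[ii)] Let $|J|\le2p$. Let $\psi_{jl}$ be $\mathcal B_J$-measurable functions of the alleles of two genotypes at $J$, bounded by $\Gamma^C$. Then, for $t\ge0$,
\[
\E\Big|N^{-2}\sum_{j,l}\big[\psi_{jl}(g_{t,j},g_{t,l})-\Pi_{\bg_t}^{\otimes2}(\psi_{jl})\big]\Big|=O(N^{-1/3}).
\]
\end{enumerate}
\end{lem}

\begin{prop}\label{prop:second}
W.o.p., for all $k\le t\le NT$,
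\[
N\sum_j\omega_t(j)^2=e^{\Lambda(\bg_t)}+O(\delta).
\]
\end{prop}

\section{The diffusion limit}\label{sec:main}

The second moment in Proposition \ref{prop:second} sets the rate of genetic drift.

\begin{prop}\label{prop:mart}
There are $(\cF_t)$-martingales $\cM^i$, started at $0$, with predictable covariations $\langle\cM^i,\cM^{i'}\rangle$, such that
\begin{align*}
\bg_t^i&=x_0^i+\frac1N\sum_{s=0}^{t-1}(\alpha+G)^i(\bg_s)+\cM^i_t+o(1),\\
\langle\cM^i,\cM^{i'}\rangle_t&=\frac{\mathbf 1_{i=i'}}N\sum_{s=0}^{t-1}e^{\Lambda(\bg_s)}D^i(\bg_s)+o(1),\qquad \cM_{t+1}^i-\cM^i_t=o(1).
\end{align*}
Here $o(1)$ means that the maximum over $t\le NT$ tends to $0$ in $L^4$, uniformly in $i$ and $i'$.
\end{prop}

This leads to the self-consistent equation
\begin{equation}\label{eq:limit}
\begin{gathered}
dX_\tau=[\alpha(X_\tau)+G(X_\tau)]\,d\tau+\sqrt{\gamma(\tau)}\,D^{1/2}(X_\tau)\,dB_\tau,\qquad X_0=x_0,\\
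\gamma(\tau)=\exp\{\E\Lambda(X_\tau)\}.
\end{gathered}
\end{equation}
Let $X^N_\tau=\bg_{N\tau}$, interpolated linearly. Let $d_{BL}$ be the bounded Lipschitz distance between laws of continuous paths on $[0,T]$.

\begin{thm}\label{th:main}
Equation \eqref{eq:limit} has an $\mathcal X$-valued weak solution, unique in law. For fixed $p,K,T$ and $n$, as $N\to\infty$,
\[
\sup_{\tau\le T}\E\big|\Lambda(X^N_\tau)-\log\gamma(\tau)\big|\to0
\quad\text{and}\quad
\max_{|I|\le n}d_{BL}\big((X^{N,i})_{i\in I},(X^i)_{i\in I}\big)\to0,
\]
uniformly over all initial points $x_0$ and all models satisfying \eqref{eq:A}.
\end{thm}

The effective population size at time $\tau$ is therefore $N/\gamma(\tau)$, while mutation and selection keep their strength per generation.

\begin{cor}\label{cor:sharp}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[i)] If $L=o(N^2)$, the convergence in $d_{BL}$ also holds with $X$ the solution of \eqref{eq:cwf}.
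\item[ii)] Suppose that $\liminf_N\Var_{\Pi_{x_0}}w>0$, and that locus $1$ is neutral, has two alleles, does not mutate and starts at frequency $1/2$. Then the law of its frequency path stays a positive distance from the law given by \eqref{eq:cwf}.
\end{enumerate}
\end{cor}

\section{Examples}\label{sec:ex}

Take $L=\lambda N^2$ loci with two alleles and identical parameters, and let $W=s\sum_ix^{i1}$. Each frequency converges to the solution of
\[
dX=[\alpha(X)+sX(1-X)]\,d\tau+\exp\{2\lambda s^2\,\E[X(1-X)]\}\sqrt{X(1-X)}\,dB .
\]
Here $N_e/N$ is the factor $e^{-4v}$ of \cite{WB}, and $v$ responds to the drift that it causes. Adding a neutral locus shows that Corollary \ref{cor:sharp} i) cannot be extended to $L\sim\lambda N^2$ for any $\lambda>0$.

Next take $\lambda N^2$ disjoint copies of the two-locus example of \cite{GHK}, each with potential $sx_1x_2$. Each pair converges to that two-locus diffusion with its diffusion matrix multiplied by $\gamma$, where
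\[
\log\gamma=\lambda s^2\,\E\Big[4X_2^2X_1(1-X_1)+4X_1^2X_2(1-X_2)+\tfrac{16}9X_1(1-X_1)X_2(1-X_2)\Big].
\]
With the potential $s(2x_1-1)(2x_2-1)$ instead, and initial frequencies $1/2$, the additive variance starts at zero. Yet $\gamma(0)=\exp(16\lambda s^2/9)$, so epistasis alone reduces the effective size.

On any interval where $\gamma$ is constant, \eqref{eq:limit} is a linear time change of \eqref{eq:cwf} with parameters $\theta/\gamma$ and $W/\gamma$. For pairwise interactions and positive parent-independent mutation rates, the algorithm of \cite{GHK} then applies with these parameters.

\section{Proofs}\label{sec:proofs}

We often use the following \emph{resampling bound}. Suppose that the log density of a law on $\{1,\dots,N\}^q$ changes by $O(b)$ when one coordinate is altered. Then, given the other coordinates, each value of a coordinate has probability at most $\Gamma^C/N$. By \eqref{eq:lip}, this applies to $\mu_t^F$ and $\mu_t^{F^+}$ when $\Delta_t\le b$.

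\begin{proof}[Proof of Lemma \ref{lem:laplace}]
i) The $qL$ alleles of the children are independent, and $\E_\by F=F(M\bm)$. Reveal them one at a time. The Doob martingale of $\bar F=F-\E_\by F$ has increments $O(1/N)$. Let $\Sigma$ be the sum of their conditional variances, so that $\E\Sigma=\Var F=O(q)$. Taylor's formula gives
\[
\E\exp\{\lambda\bar F-\lambda^2\Sigma/2\}=\exp\{O(qL/N^3)\}=\exp\{O(q/N)\},\qquad0\le\lambda\le2 .
\]
Altering an earlier allele changes an increment only through the $F_S$ that involve both alleles. So it changes $\Sigma$ by $O(N^{-2})$, and the bounded differences inequality gives $\log\E e^{u(\Sigma-\E\Sigma)}=O(u^2q/N^2)$ for all real $u$. H\"older's inequality with $\lambda=1+1/N$ and $\lambda'=N+1$ yields
\begin{align*}
\E e^{\bar F}&\le\big(\E e^{\lambda\bar F-\lambda^2\Sigma/2}\big)^{1/\lambda}\big(\E e^{\lambda\lambda'\Sigma/2}\big)^{1/\lambda'},\\
\E e^{\bar F/\lambda-\Sigma/(2\lambda^2)}&\le\big(\E e^{\bar F}\big)^{1/\lambda}\big(\E e^{-\lambda'\Sigma/(2\lambda^2)}\big)^{1/\lambda'} .
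\end{align*}
Together these give $\log\E e^{\bar F}=\frac12\Var F+O(q/N)$.

ii) Write
\[
\kappa_F=\sum_S[F_S(M\bm)-F_S(\bm)]+\frac12\sum_{S\cap S'\ne\emptyset}\Cov_\by(F_S,F_{S'}).
\]
The terms are $O(\|F_S\|_\infty/N)$ and $O(\|F_S\|_\infty\|F_{S'}\|_\infty)$, and depend only on the parental alleles for $S$ and $S\cup S'$ respectively. Those involving a given pair (slot, locus) have total size $O(N^{-2})$. Sum this bound over slots, or over loci.

iii) Let $n=2^\ell$. We have
\[
\Cov_\by(Y^i,F)=n^{-1}\sum_a\pm\sum_{S\ni(a,i)}\Cov_\by(g_a^i,F_S).
\]
So each coordinate of $(\Xi,Y^+/N)$ is $O(1/N)$, and altering one locus changes this vector by $O(1/N)$ in $\ell^1$. This proves the first claim. The $F_S$ that involve both a given locus and a given slot have total size $O(\sum_m2^{-m}/N)$. Altering one parent therefore changes each coordinate by $O(1/(nN))$, which proves the second claim. For i.i.d.\ parents each coordinate is centred, by the symmetry between the two halves. Its variance is $O(1/(nN^2))$ by the Efron-Stein inequality.
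\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
By (R1) and (R2), $\varrho_{k_0}\le10^{-3}$. Suppose that $\varrho_\ell\le\varrho\le10^{-3}$ with $\varrho>0$, and let $n=2^m$ with $m\ge k_0$. Take $n$ independent tuples from $\mu_{\ell,t}$, with barycentres $\bar y_a$ of mean $x$. The law $\mu_{\ell+m,t}$ is their joint law tilted by $\exp\cH_m(\bar y_1,\dots,\bar y_n)$. Jensen's inequality gives $\E e^{\|\bar y_a-x\|_t/\varrho}\le2$. By \eqref{eq:lip}, the density of the tilt has $L^2$ norm at most $2^{4\varrho n}\le e^{3\varrho n}$.

Each linear form $z$ defining the seminorm satisfies $\E e^{uz(\bar y_a-x)/\varrho}\le e^{u^2}$ for $|u|\le1$. Let $\bar y$ be the overall barycentre and take $u=1/10$. Summing over the forms $\pm z$ and applying Cauchy-Schwarz,
\[
\mu_{\ell+m,t}\big(e^{un\|\bar y-x\|_t/(2\varrho)}\big)\le(2N^p)^{1/2}e^{u^2n/2+3\varrho n}.
\]
Since $n\ge(\log N)^{10}$, Jensen's inequality with the power $4/(un)$ gives
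\[
\mu_{\ell+m,t}\big(e^{2\|\bar y-x\|_t/\varrho}\big)\le e^{o(1)+2u+12\varrho/u}\le\sqrt2 .
\]
Hence $\varrho_{\ell+m}\le\varrho/2$, and i) follows by iteration.

For ii), take $\ell=m=k_0$ and let $c$ be the mean before tilting. By Hoeffding's inequality and Cauchy-Schwarz, the exceptional probability is at most $\sqrt2\,e^{0.003n-n/64}\le1/N$.

For iii), let $x$ be the mean of $\bar y$ under $\mu_{k,t}$. The law $\mu_{k+1,t}$ is the product of two copies of $\mu_{k,t}$, each tilted by $e^{w(\bar y)-w(x)}$. By i), this factor is $1+O(\delta)$ outside a set of probability $N^{-10}$, and it never exceeds $\Gamma$. Since $\omega_t(j)\ge\Gamma^{-2}/N$, its conditional mean given $j_1=j$ is $1+O(\delta)$ for every $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
i) By Lemma \ref{lem:laplace}, a tuple $\by$ of parents contributes
\[
(NZ_t(w))^{-2q}\exp\{F^+(\by)+\kappa_F(\by)+O(q/N)\}
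\]
to $\hat Z$. The resampling bound applies both to these weights and to $e^{F^+}$. By \eqref{eq:kin}, each individual has kinship above $N^{-1/2}$ with at most $N^{1/2+o(1)}$ individuals. So, under either weighting, the tuples that are not unrelated carry a fraction at most $N^{-1/2+o(1)}$ of the mass, even when one coordinate is fixed. On the other tuples $\kappa_F$ is constant up to $N^{-1/4}$, by (R4). All claims follow.

ii) Given $\cF_t$, the children are i.i.d. For a tuple $\mathbf j$ of distinct children, write $V_{\mathbf j}=e^{F(\mathbf j)}/\hat Z$. Consider a bounded number of such tuples, and let $u$ be their total length minus the size of their union. We claim that
\begin{equation}\label{eq:overlap}
\E\Big[\prod_aV_{\mathbf j_a}\Bigm|\cF_t\Big]\le\Gamma^{Cu}.
\end{equation}
For $u=0$ the left side is $1$. Otherwise, condition on the parents and apply Lemma \ref{lem:laplace} i) to the admissible function $\sum_aF(\mathbf j_a)$. Replace each repeated occurrence of a child by a new child with arbitrary parents. Each replacement changes the value at the midpoints by $O(b)$, by \eqref{eq:lip}, and changes $\kappa$ by $O(1)$, by Lemma \ref{lem:laplace} ii). Averaging over all parents proves \eqref{eq:overlap}.

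Let $U$ be the average of $V_{\mathbf j}\psi(\mathbf j)$ over tuples of distinct children. Its mean is $\hat\mu(\psi)$. Expand its $2m$th central moment as an average over $2m$ tuples. A term vanishes if one tuple is disjoint from the others, so only $u\ge m$ contributes. The proportion of terms with a given $u$ is at most $(C_mq^2/N)^u$. By \eqref{eq:overlap} the moment is at most $N^{-m+o(1)}$. As $m$ is arbitrary, $U=\hat\mu(\psi)+O(N^{-2/5})$ w.o.p.

Likewise, let $U_j$ be the average of $V_{\mathbf j}$ over tuples with first entry $j$. Its conditional mean given child $j$ is $r^F(g_{t+1,j})$. In the expansion of $\E(U_j-r^F(g_{t+1,j}))^{2m}$, a nonzero term has $u\ge m$ repetitions besides those of $j$. Each factor $r^F$ can be written using a new tuple through $j$, so \eqref{eq:overlap} bounds the term by $\Gamma^{C(u+2m)}$. Thus $U_j=r^F(g_{t+1,j})+O(N^{-2/5})$ w.o.p.

Finally, suppose that $\Delta_{t+1}\le b$. By the resampling bound, tuples with a repeated entry have $\mu_{t+1}^F$-mass at most $q^2\Gamma^C/N$, even given $j_1$. Also $N\mu^F_{t+1}(j_1=j)\le\Gamma^C$. The claims follow on taking ratios, with $\psi=1$ in the denominator.
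\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Normalize $f$ to have range in $[0,1]$, and write $f_u=P_{u,s}f$. The average of $f_{u+1}$ over a tuple of children equals the average of $f_u$ over their parents. Start from Lemma \ref{lem:contract} ii) and apply Lemma \ref{lem:transfer} with $F=\cH_\ell$ for $\ell=2k_0-1,\dots,0$ in turn. As long as the generations are regular, we find that w.o.p.\ at most a fraction $N^{-1/6}$ of generation $s+2k_0$ has $|f_{s+2k_0}-c|>1/8$.

Mark these individuals, and mark a later individual if both its parents are marked. A marked fraction $\epsilon$ leads to an expected marked fraction of at most $\Gamma^2\epsilon^2$. By Markov's inequality, the next three fractions are at most $N^{-0.3}$, $N^{-0.55}$ and $N^{-1.05}$, except with probability $N^{-1/40}$. The last bound means that nobody is marked. Every individual then has an unmarked ancestor three generations back, with weight at least $1/8$. Hence $\osc f_{s+2k_0+3}\le7/8+1/32=29/32$.

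The oscillation never increases. Divide the $m$ generations into $R=\lfloor m/(2k_0+3)\rfloor$ such rounds. The probability that $\cE_{s+m}$ occurs and half of the rounds fail is at most $2^RN^{-R/100}$. Since $R\to\infty$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
We show that, w.o.p.\ on $\cE_t$, generation $t+1$ is regular and \eqref{eq:weights} holds. Summing the exceptional probabilities over $t\ge-1$ then proves the proposition.

\emph{Step 1: (R1).} Let $\mathsf T_u$ be the array $\tilde w(g_{u,j_1},\dots,g_{u,j_p})$. Each monomial of $\tilde w$ involves distinct loci. So, given the parents, $\mathsf T_{u+1}$ has mean $P_{u+1}^{\otimes p}\mathsf T_u+O(1)$, also at repeated indices, where the $O(1)$ is due to mutation. By the bounded differences inequality, all entries are w.o.p.\ within $(\log N)^{0.55}$ of their means. With $s=\max(t-\lceil(\log N)^{0.01}\rceil,-1)$, this gives
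\[
\mathsf T_{t+1}=P_{t+1,s}^{\otimes p}\mathsf T_s+O((\log N)^{0.56}).
\]
If $s=-1$, then $\mathsf T_s$ is constant. Otherwise apply Lemma \ref{lem:mix}, with $m=t-s$, to each vector obtained by fixing $p-1$ indices of $\mathsf T_s$. In both cases $\Delta_{t+1}=o(b)$.

\emph{Step 2: \eqref{eq:weights}.} With $r^{\cH_k}$ in place of $r_t$, the first identity is Lemma \ref{lem:transfer} ii). The second combines Lemma \ref{lem:transfer} i) with Lemma \ref{lem:contract} iii). The first identity shows that $r^{\cH_k}(g_{t+1,j})\le2\Gamma^2$ w.o.p.\ on $\cE_t$. By Markov's inequality, $Q_t(r^{\cH_k}>2\Gamma^2)\le N^{-10}$ w.o.p.\ on $\cE_t$. Since $Q_t((r^{\cH_k})^2)\le\Gamma^C$ by \eqref{eq:overlap}, the truncation affects neither identity.

\emph{Step 3: (R3).} The claim on rows follows from Lemma \ref{lem:mix} with $m=h-1$, applied to the coordinate vectors. For the columns, fix $s\ge s_{t+1}$ and $l$, and put $\pi_u=\sum_j\omega_u(j)P_{u,s}(j,l)$. Then $\pi_s\le\Gamma^2/N$. By \eqref{eq:weights}, $\pi_{u+1}$ is at most $1+C\delta$ times
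\[
N^{-1}\sum_jr_u(g_{u+1,j})P_{u+1,s}(j,l).
\]
Given $\cF_u$, this is a sum of independent terms in $[0,2\Gamma^2/N]$. Its mean is at most $(1+C\delta)\pi_u$, by \eqref{eq:weights} and the symmetry between the two parents. Bernstein's inequality gives, w.o.p.,
\[
\pi_{u+1}\le(1+2/h)\pi_u+Ch^2\Gamma^2/N .
\]
Hence $\pi_{t+1}\le Ch^3\Gamma^2/N$, and the column sum is at most $N\Gamma^2\pi_{t+1}\le\Gamma^5$.

\emph{Step 4: (R2).} Write $\epsilon=1/\log N$. We claim that, for $u\le t$, $k_0\le\ell\le k$ and any given $a>0$, w.o.p.\ on $\cE_t$,
\begin{equation}\label{eq:radius}
\mu_{\ell,u+1}^{\otimes2}(\|Y\|_{u+1}>a+\epsilon^2)\le\mu_{\ell+1,u}^{\otimes2}(\|Y\|_u>a)+O(N^{-1/5}).
\end{equation}
Let $n=2^\ell\ge\epsilon^{-10}$ and $F=\cH_\ell\oplus\cH_\ell$. Call a tuple of distinct children \emph{tame} if its parents satisfy $\Theta_\ell^{1/2}\le\epsilon^4$ and $\|Y^+\|_u\le a+\epsilon^4$. Let $z$ be one of the linear forms defining $\|\cdot\|_{u+1}$. It is determined by $p-1$ children, which we first suppose to lie outside the tuple. Condition on all parents, and suppose that the tuple is tame.

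Given $z$, the function $F+\lambda z(Y)$ is admissible for $|\lambda|\le n$. Lemma \ref{lem:laplace} i) gives
\[
\log\frac{\E_\by e^{F+\lambda z(Y-Y^+)}}{\E_\by e^F}=\lambda z(\Xi)+O(\lambda^2/n)+O(n/N).
\]
Here $|z(\Xi)|\le C|\Xi|_2\le C\epsilon^4$. Taking $\lambda=\pm\sqrt n\log N$ shows that $z(Y-Y^+)=O(\epsilon^4)$ w.o.p.\ under the law tilted by $e^F$.

Next view $z(Y^+)$ as a function of the $p-1$ children, which the tilt does not affect. Altering one of their alleles at locus $i$ changes it by at most
\[
c_i=\frac CN\sum_{A\ni i}\|W_A\|_\infty\sum_{i'\in A}|(Y^+)^{i'}|_2 .
\]
By Cauchy-Schwarz and \eqref{eq:A}, $\sum_ic_i^2\le C|Y^+|_2^2/N^2\le C\epsilon^8$. At the parental midpoints, $|z(Y^+)|\le\|Y^+\|_u$, and mutation shifts the mean by $O(\sum_ic_i/N)=O(\epsilon^4)$. The bounded differences inequality now gives $|z(Y^+)|\le a+C\epsilon^3$ w.o.p.

Call a tuple \emph{bad for} $z$ if it is tame, avoids the children that determine $z$, and has $|z(Y)|>a+\epsilon^2/2$. By the last two paragraphs, Markov's inequality and $Z_{u+1}(F)\ge\hat Z/2$, the bad tuples for each $z$ have $\mu^F_{u+1}$-mass at most $N^{-10p}$ w.o.p.

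Now take a tuple with unrelated parents, $\|Y^+\|_u\le a$ and $|z(Y)|>a+\epsilon^2$ for some $z$. It has $\Theta_\ell=O(1/n)$, by (R4) and Lemma \ref{lem:laplace} iii). Replace those of its entries that help determine $z$ by other children, keeping the entries distinct. This changes $z(Y)$ and $\|Y^+\|_u$ by $O(b/n)$, changes $\Theta_\ell^{1/2}$ by $O(1/n)$, and changes the weight by a factor of at most $\Gamma^C$. The new tuple is bad for $z$, and it arises from at most $N^{o(1)}$ old ones. So the old tuples have total mass at most $1/N$. By Lemma \ref{lem:transfer}, the tuples whose parents are related or have $\|Y^+\|_u>a$ have mass bounded by the right side of \eqref{eq:radius}. This proves the claim.

By Lemma \ref{lem:contract} i), $\mu_{k_0^2,u}^{\otimes2}(\|Y\|_u>\epsilon^2)\le1/N$ for regular $u$. Apply \eqref{eq:radius} $k_0^2-k_0$ times, ending at level $k_0$ in generation $t+1$. If fewer generations are available, start at generation $-1$, where $Y=0$. The final radius is at most $k_0^2\epsilon^2\le\epsilon$ and the final probability is $O(k_0^2N^{-1/5})$. This gives (R2).

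\emph{Step 5: (R4).} Put $u=t+1$ and condition on $\cF_{s_u}$. The coins and mutation variables of later generations can be drawn in advance, independently for each individual and locus. For each \emph{fixed} pedigree from $s_u$ to $u$ they determine genotypes, and the loci are then independent. The true population is obtained by inserting the realized pedigree.

Fix a pedigree satisfying (R3), and let $x^*$ be the resulting mean of $g_{u,1}$. At one locus, the lineages of individuals $j_1,\dots,j_q$ move independently until two of them meet. Hence the joint law of their alleles is within total variation distance
\begin{equation}\label{eq:tv}
\sum_{a<a'}\varphi_u(j_a,j_{a'})+qN^{-10}
\end{equation}
of that of $q$ independent draws from $x^{*i}$. Each $\Theta$ in (R4) changes by at most $N^{-2+o(1)}$ when one locus is altered. Coupling locus by locus, its mean on an unrelated tuple is within $N^{-1/2+o(1)}$ of $\E_{x^*}\Theta$. By \eqref{eq:tv} and \eqref{eq:kin}, the mean of $N^{-2}\sum_i|\bg_u^i-x^{*i}|_1$ is also at most $N^{-1/2+o(1)}$.

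By the bounded differences inequality over loci, each of these variables is within $N^{-1/3}$ of its mean, except with probability $\exp(-N^{4/3-o(1)})$. There are at most $N^{2Nh}$ pedigrees and $\exp(N^{o(1)})$ choices of $\Theta$ and of a tuple. So w.o.p.\ the bounds hold for all of them at once, and in particular for the realized pedigree. Finally, $|\E_{x^*}\Theta-\E_{\bg_u}\Theta|\le N^{-2+o(1)}\sum_i|\bg_u^i-x^{*i}|_1$, which gives (R4).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:marker}]
Let $\PP^J$ be the law of the model in which all $W_A$ with $A\cap J\ne\emptyset$ are deleted. This model satisfies \eqref{eq:A}, so Proposition \ref{prop:regular} applies to it. Its reproductive values $\omega_t^J$ are $\mathcal B_J$-measurable. The two versions of $\cH_k$ differ by $O(2^k/N)$, so
\begin{equation}\label{eq:omegaJ}
\omega_t^J(j)=(1+O(2^k/N))\,\omega_t(j).
\end{equation}
Over $O(N)$ generations, $d\PP/d\PP^J$ is a product of $O(N^2)$ factors, one for each choice of a parent. Each factor is $1+O(1/N)$ and has conditional mean $1$. Therefore
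\begin{equation}\label{eq:contig}
\E^J(d\PP/d\PP^J)^2\le C .
\end{equation}
In particular, what holds w.o.p.\ under $\PP^J$ does so under $\PP$. Under $\PP^J$, the coins and mutation variables at $J$ are independent of $\mathcal B_J$.

Take $J=\{i\}$ and put $\xi_{s,l}=g^i_{s,l}-M\sum_{l'}P_s(l,l')g^i_{s-1,l'}$. Under $\PP^J$ and given $\mathcal B_J$, these are bounded martingale differences. Let $c$ be a $\mathcal B_J$-measurable row vector with $\sum_jc_j=0$ and $\max_j|c_j|\le\epsilon/N$. On (R3),
\begin{equation}\label{eq:linear}
\sum_jc_jg^i_{t,j}=\sum_{s=s_t+1}^t\sum_l(cP_{t,s})_lM^{t-s}\xi_{s,l}+O(\epsilon N^{-10}),\qquad|(cP_{t,s})_l|\le\epsilon\Gamma^5/N .
\end{equation}
By Azuma's inequality this is w.o.p.\ at most $\epsilon N^{-1/2+o(1)}$. Taking $c_j=\omega^J_t(j)-1/N$ gives the second bound in i). For the first, write $\bg^i_{t+1}-M\bg_t^i=N^{-1}\sum_j\xi_{t+1,j}+M\sum_lc_lg^i_{t,l}$, with $c_l=N^{-1}(\sum_jP_{t+1}(j,l)-1)$.

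For ii), work under $\PP^J$ and condition on $\mathcal B_J$ and $\cF_{s_t}$. First replace $\bg_t$ by the point $x^*$ of Step 5. Expanding the square and using \eqref{eq:tv} for four individuals, together with \eqref{eq:kin}, gives a second moment of at most $N^{-1+o(1)}$. The same bound holds for $\bg_t^i-x^{*i}$, $i\in J$. Now use \eqref{eq:contig} and Cauchy-Schwarz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:second}]
Put $\Phi_{m,u}=Z_u(F_m)Z_u(\cH_m)/Z_u(\cH_{m+k})^2$, so that $\Phi_{0,t}=N\sum_j\omega_t(j)^2$. Let $\bar y_1,\bar y_2,\dots$ be the barycentres of independent tuples from $\mu_{m,u}$, and let $\rho(y)=\E\exp\cH_k(y,\bar y_2,\dots,\bar y_{2^k})$. Then
\[
\Phi_{m,u}=\E\rho(\bar y_1)^2/(\E\rho(\bar y_1))^2 .
\]
By \eqref{eq:lip} and Lemma \ref{lem:contract} i), $\Phi_{k,t-k}=1+O(\delta)$.

Write $F_m=\cH_m+U+U'$, where $\cH_m+U$ and $\cH_m+U'$ are the two trees. Apply Lemma \ref{lem:transfer} to the three factors of $\Phi_{m,u+1}$. The terms $\log Z_u(w)$ cancel, and so do the mutation parts of $\kappa$. The variances leave
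\[
\log\Phi_{m,u+1}=\log\Phi_{m+1,u}+\E_x\Cov_\by(U,U')+O(N^{-1/5}),\qquad x=\bg_u .
\]
Setting the mutation rates to zero changes this covariance by at most $N^{-1+o(1)}$. The children of i.i.d.\ $\Pi_x$ parents are then i.i.d.\ $\Pi_x$, and the law of total covariance gives
\[
\E_x\Cov_\by(U,U')=\Cov(U,U')-\Cov(U(\bm),U'(\bm)).
\]
Given the shared slots, with barycentre $\bar y$, the variables $U$ and $U'$ are independent. By multilinearity their common conditional mean is, up to a constant,
\[
\sum_{a=0}^{k-1}w\big(x+2^{-a}(\bar y-x)\big)=\sum_A\Big(\sum_{a=0}^{k-1}2^{-a|A|}\Big)w_A^x(\bar y-x).
\]
The loci of $\bar y$ are independent, with covariances $2^{-m}D^i(x)$. So $\Cov(U,U')$ equals
\[
\Lambda_m(x)=\sum_{e=1}^p\Big(\sum_{a=0}^{k-1}2^{-ae}\Big)^22^{-me}v_e(x).
\]
For $U(\bm)$ and $U'(\bm)$, the shared barycentre is an average of $2^{m+1}$ genotypes, so their covariance is $\Lambda_{m+1}(x)$. By Lemma \ref{lem:marker} i), replacing $\bg_u$ by $\bg_t$ costs $O(kN^{-1/3})$ when $t-k\le u\le t$. The sum over $m<k$, with $u=t-m-1$, then telescopes:
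\[
\log\Phi_{0,t}=\Lambda_0(\bg_t)-\Lambda_k(\bg_t)+O(\delta)=\Lambda(\bg_t)+O(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mart}]
Fix $i$. Let $\omega',r',Q'$ be the objects of Proposition \ref{prop:regular} for the model $\PP^{\{i\}}$. Put
\begin{gather*}
\tilde g_t=\sum_j\omega'_t(j)g^i_{t,j},\qquad \chi^i_t(g)=r'_t(g)(g^i-M\tilde g_t),\\
\zeta^i_{t+1}=N^{-1}\sum_j\chi_t^i(g_{t+1,j})-Q'_t\chi^i_t .
\end{gather*}
Let $\beta_{ll'}=Q'_t(r'_t;\ \text{parents}=(l,l'))$, which is symmetric, and let $\beta_l=\sum_{l'}\beta_{ll'}$. Since $r'_t$ does not depend on locus $i$, we have $Q'_t\chi_t^i=M\sum_l\beta_l(g^i_{t,l}-\tilde g_t)$. With $c_j=\omega'_{t+1}(j)-r'_t(g_{t+1,j})/N$, this gives the identity
\[
\tilde g_{t+1}-M\tilde g_t-\zeta^i_{t+1}=\sum_jc_j\xi_{t+1,j}+M\sum_l(cP_{t+1}+\beta-\omega'_t)_l\,(g^i_{t,l}-\tilde g_t).
\]
By \eqref{eq:weights} and (R3), all coefficients are $O(\delta\Gamma^C/N)$ on a $\mathcal B_{\{i\}}$-measurable event of overwhelming probability. The last sum is a linear form in the $g^i_{t,l}$ whose coefficients add to zero, so \eqref{eq:linear} applies to it.

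Sum the identity up to any time $t\le NT$. Up to $O(N^{-9})$, the right side becomes a combination of $O(N^2)$ martingale differences $\xi_{s,l}$, with $\mathcal B_{\{i\}}$-measurable coefficients $O(h\delta\Gamma^C/N)$. By Azuma's inequality it is w.o.p.\ $O(\delta^{1/2})$. Using \eqref{eq:omegaJ}, \eqref{eq:contig} and Lemma \ref{lem:marker} i), we obtain, w.o.p.\ under $\PP$,
\begin{equation}\label{eq:rep}
\bg^i_t=x_0^i+\frac1N\sum_{s=0}^{t-1}\alpha^i(\bg_s)+\sum_{s=1}^t\zeta^i_s+O(\delta^{1/2})\qquad\text{for all }t\le NT .
\end{equation}
Let $\cM^i$ be the martingale part of $\sum_s\zeta_s^i$ under $\PP$. Since $|\chi^i_t|\le C\Gamma^2$, its increments are w.o.p.\ $O(N^{-1/3})$. Below, $\approx$ means equality up to an error $O(\delta\Gamma^C)$ in $L^1$. When Lemma \ref{lem:marker} ii) is used, the weights are truncated at $\Gamma^C$, which w.o.p.\ changes nothing.

\emph{The compensator.} Put $\eta_l=\sum_{A\ni i}W_A(g_{t,l})$. For parents $l,l'$,
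\[
dQ_t/dQ'_t=1+(\eta_l+\eta_{l'}-2\bar\eta)/N+O(N^{-2}),
\]
where $\bar\eta$ is bounded and $\cF_t$-measurable. As $Q'_t\chi^i_t\approx0$,
\[
N\,\E[\zeta^i_{t+1}\mid\cF_t]=N(Q_t-Q'_t)\chi^i_t\approx\sum_{l,l'}\beta_{ll'}(g^i_{t,l}-\bg^i_t)(\eta_l+\eta_{l'}).
\]
W.o.p.\ $\beta_{ll'}\le2\Gamma^4/N^2$. So the part containing $\eta_{l'}$ is $\approx0$, by Lemma \ref{lem:marker} ii) with $J=\{i\}$. In the other part, treat each $W_A$ separately: replace $\beta_l$ by $\omega_t^A(l)$ and apply that lemma with $J=A$. The errors are proportional to $\|W_A\|_\infty$, so they can be summed over $A\ni i$. The result is
\[
N\,\E[\zeta^i_{t+1}\mid\cF_t]\approx\sum_{A\ni i}\Cov_{\Pi_{\bg_t}}(g^i,W_A)=G^i(\bg_t).
\]

\emph{The covariation.} We have $N\Cov(\zeta^i_{t+1},\zeta^{i'}_{t+1}\mid\cF_t)=\Cov_{Q_t}(\chi_t^i,\chi_t^{i'})$ and $Q_t\chi^i_t\approx0$. By Hoeffding's inequality, $Q_t(\chi^i_t(\chi^{i'}_t)^T)$ may be replaced by the average over generation $t+1$. By \eqref{eq:weights}, \eqref{eq:omegaJ} and Lemma \ref{lem:marker} i), the covariance is therefore
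\[
\approx N\sum_j\omega_{t+1}^{\{i,i'\}}(j)^2\,(g^i_{t+1,j}-\bg_{t+1}^i)(g^{i'}_{t+1,j}-\bg_{t+1}^{i'})^T .
\]
For $t\ge k$, Lemma \ref{lem:marker} and Proposition \ref{prop:second} show that this is $\approx\mathbf 1_{i=i'}e^{\Lambda(\bg_t)}D^i(\bg_t)$. The first $k$ generations add only $O(k\Gamma^C/N)$ to the covariation.

The final errors in these two computations are bounded by $\Gamma^C$ and are $O(\delta\Gamma^C)$ in $L^1$, so they tend to $0$ in $L^4$. The error in \eqref{eq:rep} and the increments of $\cM^i$ are polynomially bounded and w.o.p.\ small, so the same holds for their maxima.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
First let $\gamma$ be any continuous function with values in $[1,e^{\max\Lambda}]$. Let $X^\gamma$ solve the first line of \eqref{eq:limit}. Its generator is $\mathcal A+\gamma(\tau)\mathcal C$, where $\mathcal A=(\alpha+G)\cdot\nabla$ and $\mathcal C=\frac12\sum_i\operatorname{tr}(D^i\nabla_i^2)$. A solution exists by the positive maximum principle \cite[Theorem 4.5.4]{EK}.

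\emph{Step 1: duality.} We use the ancestral selection graph, as in \cite{KN,FHK}. A \emph{sampling function} is $f(x)=\E\psi(c_1,\dots,c_\nu)$, where $|\psi|\le1$ and the $c_a$ are independent alleles with laws $x^{i_a}$. On these functions the generator acts as that of a jump process, with three kinds of jump.
\begin{itemize}
\item Two variables at the same locus are identified at rate $\gamma$.
\item Each variable passes through a mutation kernel at a bounded rate.
\item For each $a$ and each $A\ni i_a$, at rate $2\|W_A\|_\infty$, new variables $(c'_i)_{i\in A}$ are added. The argument $c_a$ of $\psi$ is replaced by $c'_{i_a}$ with probability $\frac12+W_A(c')/(2\|W_A\|_\infty)$, and the result is averaged over this choice.
\end{itemize}
The bound $|\psi|\le1$ is preserved, and $\nu$ is dominated by a branching process with bounded rates and offspring numbers. Duality \cite[Section 4.4]{EK} gives uniqueness in law. It also gives $\E[f(X^\gamma_\tau)\mid X^\gamma_\sigma=x]=u_\sigma(x)$, where $u_\sigma$ is the mean of the dual started from $f$.

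Call $f$ a \emph{mixture} if it is the integral of sampling functions against a measure under which $1+\nu^3$ has integral $O(1)$. Mixtures are preserved by products and by the map $f\mapsto u_\sigma$. They satisfy
\begin{equation}\label{eq:deriv}
\sum_{i_1,\dots,i_m}\|\nabla_{i_1}\cdots\nabla_{i_m}f\|_\infty=O(1),\qquad m\le3 .
\end{equation}
By the remark after \eqref{eq:Lambda}, $\Lambda$ is a mixture in which the integrated number of variables at any one locus is $O(N^{-2})$. Under the dual, the maximum of this number over loci grows at exponential rate at most $2Kp$. Hence
\begin{equation}\label{eq:deloc}
\max_i\|\nabla_iu_\sigma\|_\infty=O(N^{-2})\quad\text{when }f=\Lambda .
\end{equation}
For a second function $\gamma'$, It\^o's formula gives
\[
\E\Lambda(X_\tau^{\gamma'})-\E\Lambda(X_\tau^\gamma)=\int_0^\tau(\gamma'-\gamma)(\sigma)\,\E\,\mathcal Cu_\sigma(X^{\gamma'}_\sigma)\,d\sigma .
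\]
Since $\mathcal Cu_\sigma=O(1)$, Picard iteration gives a unique solution of $\gamma=\exp\E\Lambda(X^\gamma)$. Thus \eqref{eq:limit} is well posed.

\emph{Step 2: comparison.} Let $f$ be a mixture and let $\gamma$ again be arbitrary. Partition $[\sigma,\tau]$ into $O(1/\eta)$ intervals of length at most $\eta$. On one of them, $[s,s']$, write $u=u_{s'}$ and let $\Delta$ denote increments. Taylor's formula and \eqref{eq:deriv} give
\[
u_s=u+(s'-s)\mathcal Au+\Big(\int_s^{s'}\gamma\Big)\mathcal Cu+O(\eta^{3/2}).
\]
By Proposition \ref{prop:mart} and the Burkholder-Rosenthal inequality, $\Delta\cM^i$ and $\Delta X^{N,i}$ are $O(\eta^{1/2})+o(1)$ in $L^4$. The Lipschitz constants of $(\alpha+G)^i$ in the various loci have a bounded sum. Taylor's formula therefore gives, in $L^1$ and with all derivatives taken at $X_s^N$,
\[
u(X^N_{s'})-u(X^N_s)=\nabla u\cdot\Delta\cM+(s'-s)\mathcal Au+\Big(\int_s^{s'}e^{\Lambda(X^N)}\Big)\mathcal Cu+R_s+O(\eta^{3/2})+o(1).
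\]
Here $R_s$ is half the Hessian of $u$ contracted with $\Delta\cM\Delta\cM^T-\Delta\langle\cM\rangle$. The $R_s$ are martingale differences with $L^2$ norm $O(\eta)+o(1)$, so their sum is $O(\eta^{1/2})+o(1)$. Put $\mathcal N=\sum_s\nabla u\cdot\Delta\cM$. Then
\begin{equation}\label{eq:compare}
\E\big|f(X^N_\tau)-u_\sigma(X^N_\sigma)-\mathcal N\big|\le C\int_\sigma^\tau\E\big|e^{\Lambda(X^N_s)}-\gamma(s)\big|\,ds+O(\eta^{1/2})+o(1).
\end{equation}
The variable $\mathcal N$ has conditional mean zero given the history at time $\sigma$. The covariation in Proposition \ref{prop:mart} is diagonal up to $o(1)$, so $\E\mathcal N^2\le C\sup_s\max_i\|\nabla_iu_s\|_\infty+o(1)$. Rounding times to multiples of $1/N$ costs $o(1)$ throughout.

\emph{Step 3: conclusion.} Take the self-consistent $\gamma$, with $f=\Lambda$ and $\sigma=0$. Then $u_0(x_0)=\log\gamma(\tau)$, and $\mathcal N=o(1)$ by \eqref{eq:deloc}. Apply Gronwall's inequality to \eqref{eq:compare}, let $N\to\infty$ and then let $\eta\to0$. This proves the first limit in the theorem.

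The integral in \eqref{eq:compare} now tends to $0$. Apply \eqref{eq:compare} successively at times $\tau_m>\dots>\tau_1$. This shows that the expectations of $f_1(X^N_{\tau_1})\cdots f_m(X^N_{\tau_m})$ and $f_1(X_{\tau_1})\cdots f_m(X_{\tau_m})$ differ by $o(1)$, for any mixtures $f_a$.

Finally take any sequence of models, initial points and sets $I$ with $|I|\le n$. Both sequences of path laws are tight, the first by Proposition \ref{prop:mart} and \cite[Theorem VI.4.13]{JS}. Along any subsequence on which both converge, the limits have the same mixed moments and so coincide. This proves the second limit, uniformly.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
If $L=o(N^2)$, then $\max\Lambda=O(L/N^2)\to0$. So the integral in \eqref{eq:compare} tends to $0$ for $\gamma=1$, and Step 3 above gives i).

For ii), the frequency $\mathsf x_\tau$ at locus $1$ satisfies $\E[\mathsf x_\tau(1-\mathsf x_\tau)]=\frac14\exp(-\int_0^\tau\gamma)$ under \eqref{eq:limit}. Under \eqref{eq:cwf} this expectation is $\frac14e^{-\tau}$. By \eqref{eq:deriv},
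\[
\log\gamma(\tau)\ge\Lambda(x_0)-C\tau\ge\Var_{\Pi_{x_0}}w-C\tau .
\]
The two expectations therefore stay apart at a small fixed $\tau$, and Theorem \ref{th:main} completes the proof.
\end{proof}

\end{document}
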